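# The Limits of Adaptivity in Machine Teaching: The Case of Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who can show only positive examples may need almost one example per hypothesis, even in the strongest collusion-free batch model. We determine how much of this cost disappears when the learner has *local* preferences, and how much of the saving depends on feedback. First, every class of $N$ hypotheses admits a win-stay local preference under which each target is taught with $\lceil\log_2N\rceil$ positive examples. This bound is exactly optimal. Next, suppose the learner lapses to a random consistent hypothesis with a fixed probability $\varepsilon$ per step, and put $\lambda=\ln\frac1{1-\varepsilon}$. Over classes in which no hypothesis contains another, the optimal cost of adaptive teaching is $e^{\sqrt{2\lambda\ln N}}$, up to polylogarithmic factors. The optimal non-adaptive cost is $\Theta(N)$. If the learner may abandon consistent hypotheses at will, both costs become $e^{\sqrt{\lambda\ln N}}$. One class, of VC dimension one, attains all the lower bounds.

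## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis chooses examples that lead a learner to it. Chen, Singla, Mac Aodha, Perona and Yue [1] introduced version space learners whose ranking of the hypotheses depends on the one they currently hold. They asked when a teacher gains from observing such a learner, and how large the gain is. They exhibited a gain for two hand-picked preferences and studied noisy learners by simulation.

One of their two classes, LATTICE, is taught from positive examples alone. This restriction is natural when teaching a language or demonstrating correct behavior, and it is expensive. With both labels, a suitable global ranking makes any $N$ hypotheses teachable with $\log_2N$ examples [6]. With positive examples, LATTICE costs $\Omega(N)$ under every global ranking.

We determine the worst-case cost of positive teaching in the model of [1], including its noise model. Each entry below is the cost of the hardest class of size $N$ under the best preference in the given family.

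| Preferences | No noise | Noise, adaptive | Noise, non-adaptive |
|---|---|---|---|
| Global | $\Theta(N)$ | $\Theta(N)$ | $\Theta(N)$ |
| Local, win-stay | $\lceil\log_2N\rceil$ | $e^{\sqrt{2\lambda\ln N}}$ | $\Theta(N)$ |
| Local, unrestricted | $\Theta(\log N)$ | $e^{\sqrt{\lambda\ln N}}$ | $e^{\sqrt{\lambda\ln N}}$ |

The exponential entries are tight up to factors $(\ln N)^{O(1)}$. The noisy columns concern classes in which no hypothesis contains another.

Local preferences therefore reduce the worst-case cost exponentially. For a learner who keeps her hypothesis until it is refuted, any fixed level of noise destroys this saving unless the teacher adapts.

## 2 Related Work

**Batch teaching.** The teaching dimension [3] was refined by the recursive, preference-based and non-clashing models [4, 5, 6]. With both labels, the worst-case cost in these three models is quadratic in the VC dimension [7, 8, 9]. Positive versions are studied in [4, 5, 10], and the difficulty of positive data goes back to Gold [11]. Non-clashing teaching is optimal among batch models that are collusion-free in the sense of [12]. On LATTICE it needs at least $(N-1)/2$ positive examples for some target, since each pair of hypotheses requires its own example in one of the two teaching sets.

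**Sequential teaching.** The closest work after [1] is by Mansouri et al. [2]. We follow them in optimizing the preference within a family. They show that win-stay preferences, familiar from cognitive science [13], satisfy their sequential notion of collusion-freeness. Their bound linear in the VC dimension uses both labels and lets the ranking depend on the entire version space. Our rankings depend only on the current hypothesis. Balbach and Zeugmann [14] study the value of feedback for randomized learners with limited memory. To our knowledge, no bound sublinear in $N$ was known for positive teaching of general classes in the model of [1].

**Techniques.** Our noise-free construction inserts hypotheses much as one inserts keys in a digital search tree [15]. The noisy construction combines greedy covering with prefix routing on random identifiers [16]. The potential in our main lower bound is a version of maximal leakage [17].

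## 3 The Teaching Model

### 3.1 The Teaching Domain

We identify a hypothesis with its set of positive instances. A class $\mathcal H$ consists of $N$ distinct sets. An example for the target $h^*$ is a point $x\in h^*$, and it *refutes* $h$ if $x\notin h$. The version space of a set $Z$ of examples is $\mathcal H(Z)=\{h\in\mathcal H:Z\subseteq h\}$.

A class is an *antichain* if no member contains another. In an antichain, $N-1$ examples always suffice to refute every hypothesis except the target.

LATTICE is the antichain $\{\mathcal X\setminus\{v\}:v\in\mathcal X\}$, where $|\mathcal X|=N$. We write $v$ for the hypothesis $\mathcal X\setminus\{v\}$, so the example $v$ refutes exactly the hypothesis $v$. The grid in [1] serves only to define a particular preference, and we do not need it.

### 3.2 Model of the Learner

A preference is a function $\sigma:\mathcal H\times\mathcal H\to\mathbb R_+$. After each example, a learner holding $h$ moves to a minimizer of $\sigma(\cdot\,;h)$ in the new version space. We consider three families:

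- $\Sigma_{\rm local}$ contains all preferences.
- $\Sigma_{\rm stay}$ contains the *win-stay* preferences, for which $\sigma(h;h)<\sigma(h';h)$ whenever $h'\ne h$.
- $\Sigma_{\rm global}$ contains those for which $\sigma(h';h)$ does not depend on $h$.

Ties are resolved against the teacher. In lower bounds we may therefore fix a strict refinement of each ranking. Our constructions have no ties.

In the noisy model of [1], each step is independently a *lapse* with probability $\varepsilon$. On a lapse, the learner instead picks a uniformly random member of the new version space. We write $q=1-\varepsilon=e^{-\lambda}$.

### 3.3 Model of the Teacher and the Objective

A session starts at a hypothesis $h_0$ and ends when the learner first holds $h^*$. Its cost is the number of examples shown, counting repetitions. Both kinds of teacher know $\sigma$, $h_0$ and $h^*$. An adaptive teacher sees the current hypothesis before each step. A non-adaptive teacher fixes the whole sequence in advance.

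For $0<\varepsilon<1$, define
$$\mathsf{Ada}_\varepsilon(\Sigma,N)=\max_{\mathcal H}\ \min_{\sigma\in\Sigma}\ \max_{h_0,h^*}\ \inf_{\text{adaptive teachers}}\mathbb E[\text{cost}],$$
where $\mathcal H$ ranges over antichains of size $N$. Define $\mathsf{Non}_\varepsilon(\Sigma,N)$ in the same way with non-adaptive teachers. In asymptotic statements $\varepsilon$ is fixed, $N$ is large, and constants may depend on $\varepsilon$.

Some restriction on containment is necessary under noise. If the target has $N-2$ proper supersets, a first-step lapse typically traps a win-stay learner among them for $\Omega(N)$ steps.

## 4 The Role of Adaptivity

### 4.1 Noise-free Learners

**Theorem 1.** *Let $g_1,g_2,\dots$ be a finite or infinite list of sets, none contained in an earlier one. There is a win-stay preference under which, starting from $g_1$, each $g_i$ is taught with at most $\lceil\log_2i\rceil$ positive examples.*

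*On LATTICE, from any initial hypothesis, some target needs $\lceil\log_2N\rceil$ examples under every win-stay preference, and at least $\frac12\log_2N$ examples under every preference.*

Every finite class can be listed in this way, beginning with any inclusion-minimal member. The bound $\lceil\log_2N\rceil$ thus holds for all classes, whatever their containments. The preference has no ties, so the teacher needs no feedback.

### 4.2 Noisy Learners

Our main result concerns win-stay learners who lapse.

**Theorem 2.** *For every fixed $0<\varepsilon<1$,*
$$\ln\mathsf{Ada}_\varepsilon(\Sigma_{\rm stay},N)=\sqrt{2\lambda\ln N}\pm O(\ln\ln N),\qquad \mathsf{Non}_\varepsilon(\Sigma_{\rm stay},N)=\Theta(N).$$

The next result shows that this gap is absent from the other two families.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, both $\mathsf{Ada}_\varepsilon(\Sigma_{\rm global},N)$ and $\mathsf{Non}_\varepsilon(\Sigma_{\rm global},N)$ are $\Theta(N)$. The logarithms of both $\mathsf{Ada}_\varepsilon(\Sigma_{\rm local},N)$ and $\mathsf{Non}_\varepsilon(\Sigma_{\rm local},N)$ are $\sqrt{\lambda\ln N}\pm O(\ln\ln N)$.*

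All the lower bounds hold on LATTICE, from every initial hypothesis. For win-stay learners on this class, adaptivity therefore gains a factor $N^{1-o(1)}$. This remains true when the non-adaptive teacher may choose its own most favorable win-stay preference. The proofs are in the appendices.

## 5 Adaptive Teaching Algorithms

Under noise, the teacher can count only on short runs without a lapse. Examples, however, stay in the version space. The teacher can use many examples to prepare a short route, and then try it repeatedly. Each try consumes intermediate hypotheses, because a win-stay learner must be refuted before she moves on. The route therefore needs spare ones, which we call *relays*.

### 5.1 A Preference with Short Routes

Fix positive integers $r$ and $b_1,\dots,b_r$. Independently and uniformly, give every hypothesis:

- a *name* and an *address*, both in $[b_1]\times\dots\times[b_r]$;
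- a *level* in $\{0,\dots,r\}$;
- a *priority* in $[0,1]$.

Suppose $h$ has level $i$, and let $a$ be the first $i$ digits of its address. The ranking from $h$ has three tiers, each ordered by priority:

1. hypotheses of level $i+1$ whose address begins with $a$;
2. the remaining hypotheses whose name begins with $a$;
3. all others.

The *win-stay version* moves $h$ to the top of its own ranking.

**Lemma 4.** *Let $\mathcal H$ be an antichain of large size $N$. Suppose $r\le N$ and $b_1\cdots b_r\ge N$, and let $n_1,\dots,n_r\ge20\ln N$ be integers. Put*
$$m_0=4\max_i n_ib_i,\qquad m=2(r+1)m_0.$$
*Some outcome of the construction has the following property. Every target $h^*$ has a set $S$ of $O(r^2m\ln N)$ examples such that either $\mathcal H(S)=\{h^*\}$, or there are an index $1\le j\le r$, disjoint sets $R_0,\dots,R_j\subseteq\mathcal H(S)\setminus\{h^*\}$, and examples $x_u\in h^*\setminus u$ for their members $u$, satisfying:*

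*(a) For $1\le i\le j$, we have $|R_i|=n_i$. Call the members of these sets relays. No $x_u$ refutes a relay other than $u$.*

*(b) From a member of $R_i$ with $i<j$, the members of $R_{i+1}$ rank above all other members of $\mathcal H(S)\setminus\{h^*\}$. From a member of $R_j$, the target ranks first in $\mathcal H(S)$.*

*(c) After $S$ and any at most $m$ further distinct examples, the version space has at least $m$ members. At least a $1/(4(r+1))$ fraction of them lie in $R_0$.*

### 5.2 The Teacher

**Algorithm 1 (relay teaching, with at most $A$ attempts).**

1. Show all examples in $S$.
2. While fewer than $A$ attempts have been made and each of $R_1,\dots,R_j$ has an unrefuted member:
   - Repeat an old example until the learner holds a member of $R_0$.
   - Make an *attempt*: show $x_u$ for her current hypothesis $u$, and keep doing so for as long as she moves as her preference predicts.
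3. If teaching has not ended, refute all remaining hypotheses other than $h^*$.

The constant in Theorem 2 can be read from this algorithm. About $A=q^{-r}$ attempts are needed, and about $Aq^i$ of them reach level $i$. Preparing one relay there costs about $b_i$ examples. Later levels can thus afford more branching, namely $b_i\approx q^{-i}$. The condition $\prod_i b_i\ge N$ becomes $\lambda r^2/2\ge\ln N$. Appendix E shows that no win-stay preference and no teacher can do substantially better.

## 6 Conclusions

Local preferences reduce the worst-case cost of positive teaching from linear to exactly $\lceil\log_2N\rceil$ for win-stay learners. Under noise, feedback makes the difference between subpolynomial and linear cost for these learners. LATTICE is extremal in every regime considered, to the precision stated.

The upper bounds use preferences chosen for the class, as in [2, 4]. They do not apply to an arbitrary given learner, and we do not claim that they tolerate an adversary who inserts examples. The lower bounds hold for every preference in the respective family.

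## A Structure of the Appendices

Appendix B proves Theorem 1, and Appendix C proves Lemma 4. Appendix D derives the upper bounds in Theorems 2 and 3. Appendix E proves the adaptive lower bound in Theorem 2. Appendix F proves the remaining lower bounds.

## B Proof of Theorem 1

### B.1 The Upper Bound

We grow a rooted tree of hypotheses in which the children of each node are ordered. Consider a learner at node $w$ who has seen $Z\subseteq w$. On an example $x\in w$, she stays. On an example $x\notin w$, she moves to the first child containing $Z\cup\{x\}$. If there is no such child, we say that the sequence *exits at $w$*.

**Lemma 5.** *Let $g$ be a set contained in no node. Suppose the learner is at $w$ and has seen $Z\subseteq g\cap w$. If the subtree rooted at $w$ has fewer than $2^k$ nodes, then some sequence of at most $k$ examples from $g$ exits at a node of this subtree.*

**Proof.** We use induction on $k$. The case $k=0$ is vacuous. Suppose no such sequence exists. By induction, a child that can be reached with $i$ examples, where $1\le i\le k$, has a subtree with at least $2^{k-i}$ nodes.

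Fix $x\in g\setminus w$. For $i=1,\dots,k$, suppose we have chosen $y_1,\dots,y_{i-1}\in g\cap w$. The sequence $y_1,\dots,y_{i-1},x$ leads to a child $c_i$. Choose $y_i\in g\setminus c_i$. The child $c_i$ contains $y_1,\dots,y_{i-1}$, so it differs from $c_1,\dots,c_{i-1}$.

If $y_i\notin w$, then the sequence $y_1,\dots,y_i$ leads to a child different from all of $c_1,\dots,c_i$. The subtree at $w$ then has at least
$$1+\sum_{l=1}^{i}2^{k-l}+2^{k-i}>2^k$$
nodes. If instead $y_i\in w$ for every $i\le k$, it has at least $1+\sum_{l=1}^k2^{k-l}=2^k$ nodes. Both cases contradict the assumption. ∎

Start with the root $g_1$ and insert $g_2,g_3,\dots$ in order. When $g_i$ arrives, the tree has $i-1$ nodes, none of which contains $g_i$. Lemma 5 gives a sequence of at most $\lceil\log_2i\rceil$ examples from $g_i$ that exits at some node $w$. Append $g_i$ as the last child of $w$.

This sequence now leads to $g_i$. Later insertions do not affect it, since each of its moves selects an existing child and new children come last.

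Finally, let each node rank itself first, then its children in order, then all other hypotheses by index. This ranking is a well-order representable by nonnegative reals, also for an infinite list. It realizes all the sequences constructed above.

### B.2 The Lower Bounds

**Lemma 6.** *Fix a strict preference on LATTICE and a hypothesis $w$.*

*(a) Consider all runs of $\rho$ lapse-free steps from $w$, by the end of which at most $k$ hypotheses are refuted, including any refuted before the run. These runs have at most $\binom{k+\rho}{\rho}$ different endpoints.*

*(b) If the preference is win-stay, at most $2^k$ hypotheses can be reached in lapse-free sessions that start at $w$ and use at most $k$ examples.*

**Proof.** Start with no hypothesis marked. At each step, mark the unmarked hypotheses that rank above the learner's choice, and record their number $a$. All marked hypotheses are refuted. Her choice is the $(a+1)$-st previously unmarked member of her ranking. The recorded numbers therefore determine her path, and their sum is at most $k$. There are $\binom{k+\rho}{\rho}$ such sequences of $\rho$ nonnegative integers, which proves (a).

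A win-stay learner moves exactly when $a>0$, so we may omit the zeros. There are $2^k$ sequences of positive integers with sum at most $k$, which proves (b). ∎

Part (b) gives $N\le2^k$ when every target can be taught to a win-stay learner with $k$ examples. For a general preference, part (a) gives $N\le\sum_{\rho\le k}\binom{2\rho}{\rho}\le4^k$. This proves Theorem 1. ∎

## C Proof of Lemma 4

Fix a target $h^*$, and put
$$\theta=\frac1{100(r+1)},\qquad\delta=\frac{\theta^2}{5m}.$$

**Making every example weak.** While some example from $h^*$ refutes more than a $\delta$ fraction of the version space, add it. This produces a set $S_0$ of at most $\delta^{-1}\ln N$ examples. Put $V=\mathcal H(S_0)$ and $U=V\setminus\{h^*\}$. Every example from $h^*$ now refutes at most $\delta|V|$ members of $V$.

If $U$ is empty, take $S=S_0$. Otherwise, fix $x_u\in h^*\setminus u$ for each $u\in U$. Since $x_u$ refutes $u$, we have $|V|\ge1/\delta$.

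Call $v\in V$ *fragile* if it is refuted by $x_u$ for more than $\delta|V|/\theta$ choices of $u$. Counting pairs shows that at most $\theta|V|$ hypotheses are fragile. Nothing so far depends on the random rankings.

**The relevant parts of the rankings.** Let $j$ be least such that $|U|/(b_1\cdots b_j)\le m$. Then $1\le j\le r$. Condition on the name $(c_1,\dots,c_r)$ of $h^*$, and define:

- $U_i$, the members of $U$ of level $i$, with $U_{r+1}=\emptyset$;
- $C_i$, for $1\le i\le j+1$, the members of $U_i$ whose address begins with $c_1,\dots,c_{i-1}$;
- $F_i$, for $1\le i\le j$, the first $m_0$ members of $C_i$ by priority, or all of them if there are fewer;
- $F_*$, the union of $C_{j+1}$ with the members of $U$ whose name begins with $c_1,\dots,c_j$.

Each of $|U_i|$, $|C_i|$ and $|F_*|$ is a sum of independent indicators. For $i\le r$ we have $\mathbb E|U_i|\ge75\theta|V|\ge m$. For $1\le i\le j$ we have $\mathbb E|C_i|>2m_0$. Also $\mathbb E|F_*|\le2m$. By Chernoff bounds, each of the following inequalities fails with probability at most $N^{-5}$:
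$$|U_i|\ge50\theta|V|\ \ (0\le i\le r),\qquad |C_i|\ge m_0\ \ (1\le i\le j),\qquad |F_*|\le4m. \tag{1}$$
When they hold, the set $F=F_*\cup F_1\cup\dots\cup F_j$ has at most $5m$ members.

**Choosing relays.** Call $u\in F_i$ *spoiled* if it is fragile, lies in $F_*$, or is refuted by $x_{u'}$ for some $u'\in F\setminus\{u\}$.

Fix $1\le i\le j$. Condition on all levels and names, on the addresses and priorities outside level $i$, and on $|C_i|$. These data determine whether (1) holds, and we assume that it does. They also fix $F_*$ and every $F_{i'}$ with $i'\ne i$. By symmetry, $F_i$ is a uniformly random ordered tuple of $m_0$ distinct members of $U_i$.

Expose this tuple in order. At each point, consider the hypotheses that are fragile or are refuted by $x_{u'}$, where $u'$ lies in $F_*$, lies in another $F_{i'}$, or is already exposed. There are at most $(\theta+5m\delta)|V|\le2\theta|V|$ of them. The next entry is among them with conditional probability at most
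$$\frac{2\theta|V|}{|U_i|-m_0}\le\frac1{20}.$$
By binomial domination and Hoeffding's inequality, this happens more than $m_0/4$ times with probability at most $e^{-0.08m_0}\le N^{-5}$.

The same holds when the tuple is exposed in reverse. Every spoiled entry is counted in at least one direction. Outside these two bad events, at least $m_0/2\ge2n_ib_i$ entries are unspoiled.

The $i$-th address digits of level-$i$ hypotheses have not yet been used. Each equals $c_i$ independently with probability $1/b_i$. Except with probability $e^{-n_i/4}\le N^{-5}$, at least $n_i$ unspoiled entries have this digit. Let $R_i$ consist of $n_i$ of them.

There are at most $7r$ bad events per target. Since $7rN\cdot N^{-5}<1$, some outcome avoids them for all targets. Fix such an outcome.

**Checking the properties.** Let $S$ consist of $S_0$ and all $x_u$ with $u\in F$ not a relay. Then
$$|S|\le\delta^{-1}\ln N+5m=O(r^2m\ln N).$$
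Relays are unspoiled, so they survive $S$ and their examples do not refute one another. Let $R_0$ consist of those $u\in U_0\cap\mathcal H(S)$ for which $x_u$ refutes no relay. This gives (a).

A member of $R_i$ has level $i$ and an address beginning with $c_1,\dots,c_i$. Within $U$, its first tier is therefore $C_{i+1}$. For $i<j$, this tier begins with $F_{i+1}$, whose survivors are exactly $R_{i+1}$. For $i=j$, the first two tiers meet $V$ in $F_*\cup\{h^*\}$, and $S$ refutes all of $F_*$. This gives (b).

There are at most $m$ relays, and none is fragile. Hence at most $m\delta|V|/\theta\le\theta|V|$ members $u$ of $U_0$ have an $x_u$ that refutes a relay. The set $S$ and $m$ further examples refute at most $6m\delta|V|\le\theta|V|$ members of $V$. At least $48\theta|V|$ members of $R_0$ thus survive. This exceeds both $m$ and $|V|/(4(r+1))$, which gives (c). ∎

## D Upper Bounds in Theorems 2 and 3

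The $O(N)$ bounds follow by refuting every hypothesis other than the target. Below, if Lemma 4 gives $\mathcal H(S)=\{h^*\}$, then showing $S$ suffices. We assume its other alternative.

**Win-stay preferences.** Take
$$r=\Big\lceil\sqrt{2\ln N/\lambda}\Big\rceil,\quad A=\lceil10q^{-(r+1)}\ln N\rceil,\quad b_i=\lceil q^{-i}\rceil,\quad n_i=\lceil3Aq^i\rceil.$$
Then $\prod_i b_i\ge e^{\lambda r^2/2}\ge N$, $n_i\ge20\ln N$, and $3A\le n_ib_i\le8A$. Apply Lemma 4, take the win-stay version of the rankings, and run Algorithm 1.

Step 2 shows at most $A+\sum_i n_i\le m$ new examples, so (c) applies throughout. The expected wait before each attempt is therefore at most $4(r+1)/\varepsilon$.

By (a) and (b), an attempt without a lapse passes through $R_1,R_2,\dots$ and reaches $h^*$ within $j+1$ steps. The probability that $A$ attempts are made and all fail is at most $(1-q^{r+1})^A\le N^{-10}$.

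A step goes as predicted with probability at most $q+1/m$. The second term accounts for a lapse that lands on the predicted hypothesis. Since $qm\ge8(r+1)$, an attempt consumes a member of $R_i$ with conditional probability at most
$$(q+1/m)^i\le\tfrac32q^i.$$
By a Chernoff bound, $R_i$ is exhausted with probability at most $e^{-Aq^i/2}\le N^{-5}$.

Step 3 costs at most $N$, so it contributes $o(1)$ in expectation. The total expected cost is
$$O(r^2m\ln N)+O(rA)=O(r^3A\ln N)=e^{\sqrt{2\lambda\ln N}}(\ln N)^{O(1)}.$$

**Unrestricted preferences.** Take $r=\lceil\sqrt{\ln N/\lambda}\,\rceil$, $b_i=\lceil N^{1/r}\rceil$ and $n_i=\lceil20\ln N\rceil$. Use the rankings of Lemma 4 unchanged. The teacher shows $S$ and then repeats one of its examples, without feedback.

By (b), a lapse into $R_0$ followed by $r+1$ lapse-free steps reaches the target. By (c), each block of $r+2$ steps has this form with conditional probability at least $\varepsilon q^{r+1}/(4(r+1))$. The expected cost is
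$$O\big(r^3N^{1/r}\ln^2N+r^2q^{-r}\big)=e^{\sqrt{\lambda\ln N}}(\ln N)^{O(1)}.\qquad∎$$

## E The Adaptive Lower Bound in Theorem 2

Fix a strict win-stay preference on LATTICE and an initial hypothesis. Suppose each target has an adaptive teacher with expected cost at most $T$. We may take these teachers to be deterministic, and may assume $1\le T\le e^{\sqrt{2\lambda\ln N}}$. Put
$$k=\lceil2T\rceil,\qquad L=\lceil\ln(8k)/\lambda\rceil.$$
Then $k\le N/2$ and $L=O(\sqrt{\ln N})$. Choose the target $G$ uniformly at random.

The idea is that a move followed by $l$ further moves can carry only about $\ln k-\lambda l$ nats of information about $G$.

### E.1 The Final Run

By Markov's inequality, the session ends within $k$ steps with probability at least $1/2$. The first $k$ steps contain $L$ consecutive lapse-free steps with probability at most $kq^L\le1/8$. By Lemma 6(b), the session ends without any lapse in fewer than $L$ steps with probability at most $2^L/N\le1/8$.

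Say that a session *finishes from step $s$ with $\rho$ moves* if:

- it is still running at step $s$, and this step is a lapse;
- it ends after fewer than $L$ further steps, none of which is a lapse;
- the learner changes hypothesis exactly $\rho$ times in these further steps.

With probability at least $1/4$, this happens for some $s\le k$ and $\rho<L$. Fix a value of $\rho$ for which it happens with probability at least $1/(4L)$. In such a session, write $W_0,\dots,W_\rho=G$ for the successive hypotheses, where $W_0$ is the one chosen by the lapse.

Now draw a *reference session*. Let $Y$ record its target and its first $k$ steps, including the lapses. Let $K(Y)$ be the set of examples shown in these steps, so $|K(Y)|\le k$.

For each $s\le k$, *branch $s$* copies the target and the first $s-1$ steps of the reference session, and continues with fresh randomness. For an event $E$ concerning $Y$ and a branch, define
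$$Q(E\mid y)=\sum_{s\le k}\Pr[\text{branch $s$ finishes from step $s$ with $\rho$ moves and satisfies }E\mid Y=y],$$
and put $Q(E)=\mathbb E\,Q(E\mid Y)$. Each branch is distributed as an ordinary session, and a session finishes from at most one step. The total mass of $Q$ thus lies between $1/(4L)$ and $1$.

### E.2 A Hypothesis Can Be Refuted Only Once

Put $\beta_i=6Lq^{\rho-i}\ln N$ for $i<\rho$, and $\beta_\rho=k$.

**Lemma 7.** *With probability at least $1-eL/N^2$, the value $y$ of $Y$ satisfies $Q(W_i=w\mid y)\le\beta_i$ for all $i$ and $w$.*

We call such values $y$ *regular*.

**Proof.** Fix $w$. Let $I_s$ indicate that the reference session shows the example $w$ for the first time during steps $s,\dots,s+L-1$. Let $p_s$ be the expectation of $I_s$ given the target and the first $s-1$ steps. Under the same conditioning, the expectation of $e^{-I_s}$ is $1-(1-1/e)p_s\le e^{-p_s/2}$.

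Restrict $s\le k$ to one residue class modulo $L$. The windows are then disjoint, so successive conditioning gives
$$\mathbb E\exp\Big(\sum_s(p_s/2-I_s)\Big)\le1.$$
Since $\sum_sI_s\le1$, it follows that $\Pr[\sum_sp_s>6\ln N]\le eN^{-3}$. Take a union bound over residue classes and over $w$. With the stated probability, $\sum_{s\le k}p_s\le6L\ln N$ for every $w$.

Suppose branch $s$ contributes to $Q(W_i=w\mid y)$, with $i<\rho$. The learner leaves $w$ without a lapse. By the win-stay property, the teacher shows $w$ at that step, and does so for the first time. That step and the next $\rho-i-1$ steps are lapse-free. The example is chosen before these lapse indicators are drawn. Branch $s$ therefore contributes at most $p_sq^{\rho-i}$. Summing over $s$ proves the bound for $i<\rho$. The bound for $i=\rho$ holds because there are $k$ branches. ∎

### E.3 The Information Carried by One Move

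We construct nested events $E_0\supseteq\dots\supseteq E_\rho$, and track
$$M_i(w)=\max_yQ(E_i,\ W_i=w\mid y),\qquad B_i=\sum_wM_i(w).$$
Let $E_0$ be the event that $Y$ is regular. Then
$$Q(E_0)\ge\frac1{4L}-\frac{keL}{N^2}\ge\frac3{16L}.$$
A lapse in the first $k$ steps lands on a given hypothesis with probability at most $1/(N-k)\le2/N$. Hence $B_0\le2k$. Put $\eta=1/(16L^2)$.

**Lemma 8.** *Let $i<\rho$, and let $E_i\subseteq E_0$ have positive mass. There is an event $E_{i+1}\subseteq E_i$ with*
$$Q(E_{i+1})\ge Q(E_i)-\eta,\qquad B_{i+1}\le\frac{2B_i}{\eta}\,(k\beta_{i+1}+L+1).$$

**Proof.** Let $\Pi$ be the initial segment of the ranking from $W_i$ that ends with $W_{i+1}$. Every other member of $\Pi$ has been refuted when the learner makes this move. Those refuted before the branch began lie in $K(Y)$, and the branch shows at most $L$ examples of its own. Thus
$$|\Pi\setminus K(Y)|\le L+1. \tag{2}$$

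We consider only hypotheses $w$ with $M_i(w)>0$. Call a pair $(w,w')$ *light* if
$$Q(E_i,\ W_i=w,\ w'\in\Pi)<\eta M_i(w)/B_i.$$
Obtain $E_{i+1}$ from $E_i$ by removing the outcomes in which $(W_i,W_{i+1})$ is light.

For fixed $w$, let $w'$ be the highest-ranked hypothesis for which $(w,w')$ is light, if there is one. Every removed outcome with $W_i=w$ has $w'\in\Pi$. These outcomes therefore have mass at most $\eta M_i(w)/B_i$. Summing over $w$ proves the first inequality.

Call $w'$ *popular* if $\Pr[w'\in K(Y)]\ge\eta/(2B_i)$. Since $|K(Y)|\le k$, there are at most $2kB_i/\eta$ popular hypotheses. By regularity, each contributes at most $\beta_{i+1}$ to $B_{i+1}$.

Now suppose that $w'$ is not popular and $(w,w')$ is not light. The definition of $M_i$ gives
$$Q(E_i,\ W_i=w,\ w'\in K(Y))\le M_i(w)\Pr[w'\in K(Y)]<\frac{\eta M_i(w)}{2B_i}.$$
Since the pair is not light, it follows that
$$M_i(w)\le\frac{2B_i}{\eta}\,Q(E_i,\ W_i=w,\ w'\in\Pi\setminus K(Y)). \tag{3}$$

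The value $M_{i+1}(w')$ is at most the sum of $M_i(w)$ over those $w$ for which $(w,w')$ is not light. Sum (3) over all such pairs with $w'$ not popular. By (2), and because $Q$ has mass at most one, the result is at most $2B_i(L+1)/\eta$. Adding the popular hypotheses proves the second inequality. ∎

### E.4 Completing the Proof

Applying Lemma 8 a total of $\rho<L$ times gives $Q(E_\rho)\ge1/(8L)$. On the other hand, $W_\rho=G$ is determined by $Y$, and $G$ is uniform. Hence
$$Q(E_\rho)\le\mathbb E\,M_\rho(G)=B_\rho/N.$$
It follows that
$$N\le16Lk\prod_{i=1}^{\rho}32L^2(k\beta_i+L+1).$$
For $i<\rho$, we have $k\beta_i+L+1\le8L\ln N\cdot\max(1,kq^{\rho-i})$. For $i=\rho$, this quantity equals $k^2+L+1$. Taking logarithms and using $L=O(\ln k)$, we obtain
$$\ln N\le\sum_{l\ge1}\max(0,\ln k-\lambda l)+O(\ln k\cdot\ln\ln N)\le\frac{(\ln k)^2}{2\lambda}+O(\ln k\cdot\ln\ln N).$$
Completing the square gives $\ln k\ge\sqrt{2\lambda\ln N}-O(\ln\ln N)$. Since $k=\lceil2T\rceil$, the bound follows. ∎

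## F The Remaining Lower Bounds

We again work on LATTICE, with a strict preference and any initial hypothesis $h_0$.

**Non-adaptive teaching of win-stay learners.** By Lemma 6(b), some target needs at least $\log_2N$ steps when there is no lapse. Fix a sequence $x_1,x_2,\dots$ for this target, and put $k=\lfloor N/4\rfloor$. The session succeeds without a lapse with probability at most $q^{\log_2N}=o(1)$.

Suppose instead that it succeeds, with its last lapse at step $s\le k$. This lapse lands either on the target or on some $x_t$, where $t>s$ and steps $s+1,\dots,t$ are lapse-free. For fixed $s$, the probability of this is at most
$$\frac{\varepsilon}{N-k}\Big(1+\sum_{l\ge1}q^l\Big)=\frac1{N-k}.$$
The session thus ends within $k$ steps with probability at most $1/3+o(1)$. Its expected cost is $\Omega(N)$, which completes the proof of Theorem 2. ∎

**Global preferences.** Choose a target different from $h_0$ among the two lowest-ranked hypotheses. Until $N-2$ examples have been shown, the learner can reach it only by lapsing onto it. This happens within $\lfloor N/4\rfloor$ steps with probability at most $1/3$, under any teacher. The expected cost is $\Omega(N)$. The argument also applies when $\varepsilon=0$. In that case, ranking subsets before their supersets gives the matching bound $N-1$ for every class.

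**Unrestricted preferences.** Suppose every target can be taught adaptively with expected cost at most $T$, where $1\le T\le e^{\sqrt{\lambda\ln N}}$. Define $k$, $L$ and $G$ as in Appendix E.

Let $\Gamma(w)$ be the set of hypotheses reachable from $w$ in fewer than $L$ lapse-free steps, with at most $k$ hypotheses refuted in total. This set does not depend on the target. By Lemma 6(a),
$$|\Gamma(w)|\le\sum_{\rho<L}(k+1)^\rho\le(k+1)^L.$$

With probability at least $3/8$, the session ends within $k$ steps and contains no $L$ consecutive lapse-free steps. In that case $G\in\Gamma(w)$, where $w$ is $h_0$ or the result of a lapse. Given the target, each of the first $k$ steps lapses to any fixed $w$ with probability at most $2/N$. Therefore
$$\frac38\le\frac{|\Gamma(h_0)|}{N}+k\sum_w\frac2N\cdot\frac{|\Gamma(w)|}{N}\le\frac{(2k+1)(k+1)^L}{N}.$$
Taking logarithms gives $\ln N\le(\ln k)^2/\lambda+O(\ln k)$. Hence $\ln T\ge\sqrt{\lambda\ln N}-O(1)$, which completes the proof of Theorem 3. ∎
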